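# Sharp Wasserstein Rates for Zeroth-Order Stochastic Gradient Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order stochastic gradient Langevin dynamics (ZSGLD), proposed by Liu and Wang, replaces the gradient in a Langevin step by an estimate built from two noisy function values. We determine its convergence rate in 2-Wasserstein distance. We assume only a Lipschitz gradient and a logarithmic Sobolev inequality, which covers smooth dissipative non-convex losses. For dimension $d$, condition number $\kappa$, scaled noise level $s$, initial relative entropy at most $K\ge1$ and small scaled accuracy $\varepsilon$, the recursion needs at most of order

$$\Big(\frac{\kappa^{3/2}d^{3/2}(1+s)}{\varepsilon}+\frac{\kappa^2ds^2}{\varepsilon^2}\Big)\log\frac K{\varepsilon^2}$$

iterations. For $\kappa\ge80$ and $d\ge\kappa\log\kappa$ we prove a lower bound that matches up to a universal constant, over all constant step sizes and rotation-invariant probing densities. We also show that changing only the amplitude of the injected noise reduces the cost to $\widetilde O(\kappa^{3/2}(d+ds+\sqrt d\,s^2)/\varepsilon)$.

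## 1. Introduction

In derivative-free optimization the loss is a black box, often a simulator that returns its value with noise. For a non-convex loss $L$, one route to an approximate global minimizer is to sample from the Gibbs measure $\omega\propto e^{-\rho L}$ at a large inverse temperature $\rho$. Langevin dynamics does this when stochastic gradients are available [20].

Liu and Wang [13] carried this approach over to noisy function values. For step size $\gamma$, their Theorem 5.6 bounds the Wasserstein distance from the $m$-th ZSGLD iterate to $\omega$ by

$$\big(\widetilde C_1^{1/2}\gamma^{1/4}+\widetilde C_2^{1/2}\big)m\gamma+C_3e^{-m\gamma/(\rho C_{LS})}.\tag{1.1}$$

The first term grows with the horizon $m\gamma$ and does not vanish as $\gamma\to0$ at a fixed horizon. The theorem also has a hypothesis that no smooth loss satisfies (Section 6.1).

We prove three results.

* For the same recursion, the bias is bounded uniformly in time and can be made arbitrarily small. The extra hypothesis is not needed (Theorem 5.5).
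* In high dimension, a single non-convex loss attains every term of our bias bound. This determines the iteration complexity of ZSGLD up to universal constants (Theorem 5.6 and Corollary 5.7).
* A recursion with the same estimator and less injected noise is faster. For fixed $\kappa$ and $s$ it uses $\widetilde O(d/\varepsilon)$ function values (Theorem 5.8).

## 2. Related Work

One line of work analyzes Langevin schemes driven by function values. With independent noise in each evaluation and a strongly convex loss, the bound of Roy et al. [21, Theorem 4.2] grows as $\varepsilon^{-4}$. Li and Spall [12] obtain $\widetilde O(d/\varepsilon^2+\sigma^2d^3/\varepsilon^3)$ for simultaneous perturbations with noise variance $\sigma^2$. They assume strong convexity, a bounded third derivative and a gradient bound along the chain. Theirs is the closest earlier rate. Our corresponding bounds are $\widetilde O(d^{3/2}(1+\sigma)/\varepsilon+d\sigma^2/\varepsilon^2)$ and $\widetilde O((d+d\sigma+\sqrt d\,\sigma^2)/\varepsilon)$, without those three assumptions. For non-convex losses, [21, Theorem 3.2] and [4] give Wasserstein guarantees at cost $\varepsilon^{-4}$ when paired evaluations share their noise. The target in [4] is a regularized Gibbs measure. Excess risk is treated in [15], and variance reduction in [22].

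Outside the Langevin family, Chen et al. [7] use a proximal sampler with rejection steps. From a suitable start it needs $\widetilde O(\kappa d(1+s^2))$ noisy values, with polylogarithmic dependence on the total variation accuracy. Section 6.2 compares this with our bounds. A cost of order $1/\varepsilon$ for a different scalar oracle appears in [25, Lemma 25].

Another line of work concerns gradient oracles. For strongly convex losses, Pedrotti and Whalley [19] prove a bias of first order in the step size without third derivatives. Paulin and Whalley [17, 18] handle unbiased stochastic gradients through Gaussian convolution inequalities and an optimal coupling of the noise at each step. We borrow both devices. Subtracting an estimate of the gradient noise from the injected noise goes back to [1, 24]; see also [9].

Lemma 5.1 below extends an integration by parts from [8], and Lemma 5.2 uses the forward–backward decomposition of [11, 14]. Our Lyapunov function was suggested by the use of Moreau envelopes in [10].

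## 3. Notation

We write $\mathcal W$ for the 2-Wasserstein distance, applied to laws or to random vectors. The letters $c,C$ denote positive universal constants that may change between lines, and $\widetilde O$ hides logarithms. The vectors $Z,\zeta$ are independent standard Gaussians. Matrices carry the operator norm, and $(\operatorname{div}A)_i=\sum_j\partial_jA_{ij}$ in the sense of distributions. For an integer $q\ge1$ and $t\ge0$, put

$$\psi_q(t)=\min\{t^2,t^{2q}\}.$$

Monotonicity gives $\psi_q(t+t')\le\psi_q(2t)+\psi_q(2t')$.

## 4. Models and Algorithms

### 4.1. Gradient Estimator for Stochastic Derivative-free Optimization

A query at $x$ returns $L(x)$ plus fresh $\mathcal N(0,\sigma^2)$ noise.

**Assumption 4.1** *The gradient $\nabla L$ is $T$-Lipschitz.*

**Assumption 4.2** *The probability measure $\omega\propto e^{-\rho L}$ satisfies $\mathrm{KL}(\mu\|\omega)\le\frac{C_{LS}}2\mathbb E_\mu\|\nabla\log\frac{d\mu}{d\omega}\|^2$ for all $\mu$.*

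**Assumption 4.3** *The initial iterate has a finite second moment.*

A *probing density* is a density $p\in W^{1,1}(\mathbb R^d)$ such that $u\sim p$ and its score $S=-\nabla\log p(u)$ satisfy $\mathbb E\|u\|^2<\infty$ and $\mathbb E(1+\|u\|^4)\|S\|^2<\infty$. Let $y$ and $y'$ be the answers at $x$ and $x+u$. The estimator of [13] is

$$\widehat h(x,u)=(y'-y)S.$$

Integration by parts gives $\mathbb E\widehat h(x,u)=\mathbb E\nabla L(x+u)$.

### 4.2. Zeroth-order Stochastic Gradient Langevin Dynamics

With fresh randomness at each step, ZSGLD is

$$X_{m+1}=X_m-\gamma\widehat h(X_m,u_m)+\sqrt{2\gamma/\rho}\,\zeta_m.\tag{4.1}$$

For Gaussian probing $u_m=rZ_m$, the estimator is $\varphi_mZ_m$, where $\varphi_m=(y_m'-y_m)/r$ is observed. It adds variance of about $\gamma^2\varphi_m^2$ to each coordinate. The *compensated* recursion removes this amount from the injected noise:

$$X_{m+1}=X_m-\gamma\varphi_mZ_m+\sqrt{\max\{2\gamma/\rho-\gamma^2\varphi_m^2,\ \gamma/\rho\}}\;\zeta_m.\tag{4.2}$$

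We work in reduced units, multiplying positions by $\sqrt{\rho T}$ and function values by $\rho$. The loss becomes $V(x)=\rho L(x/\sqrt{\rho T})$, whose gradient is 1-Lipschitz. The target becomes $\pi\propto e^{-V}$. Both recursions keep their form, with inverse temperature one. The step size, probing radius, noise level and log-Sobolev constant become

$$\tau=\gamma T,\qquad \nu=r\sqrt{\rho T},\qquad s=\rho\sigma,\qquad \kappa=\rho TC_{LS}.$$

We take $\kappa\ge1$, enlarging $C_{LS}$ if necessary. Let $\mathbb P_m$ and $\mu_m$ be the laws of the $m$-th iterate in original and reduced units. *Accuracy $\varepsilon$* means $\mathcal W(\mathbb P_m,\omega)\le\varepsilon\sqrt{C_{LS}}$, or equivalently $\mathcal W(\mu_m,\pi)\le\varepsilon\sqrt\kappa$.

## 5. Main Theory

We first give two estimates for the Langevin diffusion. We then describe one step of each recursion, pass from one step to all times, and state the main theorems. All proofs are in Appendix B.

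Let $H$ and $I$ be relative entropy and relative Fisher information with respect to $\pi$. Let $P_t$ be the semigroup of $dY_t=-\nabla V(Y_t)dt+\sqrt2\,dB_t$. For $Y_0\sim\mu$ with a finite second moment, define

$$\Gamma=\sup_{t\le4}\|\nabla V(Y_t)\|,\qquad \mathcal D(\mu)=H(\mu P_{1/2})-H(\mu P_1).$$

Set also $K_0=\min\{H(\mu_0),\mathcal W^2(\mu_0,\pi)\}$.

**Lemma 5.1** *For every integer $q\ge1$ and every $\lambda>0$,*

$$\mathbb E\psi_q(\sqrt\lambda\,\Gamma)\le C\lambda\mathcal D(\mu)+\big(C\lambda(d+q)\big)^q.$$

*In particular, $\mathbb E\Gamma^2\le C(d+\mathcal D(\mu))$.*

The next lemma takes the place of a third-derivative assumption.

**Lemma 5.2** *Let $A$ be a measurable matrix field with $\|A\|\le1$ and continuous divergence. For every Borel function $w:[0,4]\to[-1,1]$,*

$$\mathbb E\Big\|\int_0^4w(t)\operatorname{div}A(Y_t)\,dt\Big\|^2\le C(d+\mathcal D(\mu)).$$

One step of either recursion from $x$ has the form

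$$x-\tau b(x)+\sqrt{2\tau}\,\Xi_x,\qquad\mathbb E\Xi_x=0,\tag{5.1}$$

where $b(x)=\mathbb E\nabla V(x+u)$ is 1-Lipschitz.

Call a random vector $\xi$ a *regular probe* if it is centered, has a probing density, and its score satisfies $\mathbb E(1+\|\xi\|^8)\|S_\xi\|^4<\infty$. Constants $C_\xi$ depend only on its law, and hence also on $d$. For (4.2) we use the conditions

$$\tau\le c,\quad \tau\ell(d+\ell)\le c,\quad \nu+\sqrt\tau\,\nu d\le c,\quad \nu^2\ge128\,\tau s^2\ell,\qquad \ell:=\log(1/\tau).\tag{5.2}$$

**Lemma 5.3 (One step)** *We have $b-\nabla V=\operatorname{div}A$, where $\|A\|\le\nu^2/2$ if $u=\nu Z$, and $\|A\|\le C_\xi\nu^2$ if $u=\nu\xi$ for a regular probe $\xi$. With $g=\|\nabla V(x)\|$, the quantity $\mathcal W^2(\Xi_x,\zeta)$ is at most*

*(a) $C\big[\tau\nu^2d^2+d\tau^2(\nu^2d^2+s^2/\nu^2)^2+d\,\psi_2(\sqrt\tau g)\big]$ for (4.1) with $u=\nu Z$;*

*(b) $C_\xi\big[\tau^2(\nu^2+s^2/\nu^2)^2+\psi_2(\sqrt\tau g)\big]$ for (4.1) with $u=\nu\xi$;*

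*(c) $C\big[\tau\nu^2d^2+d\tau^2+\psi_2(\sqrt\tau g)+d\,\psi_q(5\sqrt{q\tau}\,g)\big]$ for (4.2) under (5.2), for every integer $q\ge1$.*

**Lemma 5.4 (From one step to all times)** *Consider a Markov chain with steps (5.1), where $b$ is 1-Lipschitz and $b-\nabla V=\operatorname{div}A$ with $\|A\|\le\eta$. Suppose that, for finitely many triples $(M_i,q_i,\lambda_i)$ and all $x$,*

$$\mathcal W^2(\Xi_x,\zeta)\le e_0^2+\sum_iM_i\,\psi_{q_i}\big(\sqrt{\lambda_i}\,\|\nabla V(x)\|\big).$$

*If $\tau+\eta+\sum_iM_i\lambda_i\le c$ and $m\tau\ge1$, then*

$$\mathcal W(\mu_m,\pi)\le C\sqrt{\kappa K_0}\,e^{-cm\tau/\kappa}+C\kappa\mathcal B,\tag{5.3}$$

*where $\mathcal B^2=d(\tau+\eta)^2+e_0^2+\sum_iM_i\big(C\lambda_i(d+q_i)\big)^{q_i}$.*

The main theorem replaces (1.1). Define

$$\delta=\nu^2+\tau\Big(d+\nu^2d^2+\frac{s^2}{\nu^2}\Big).$$

**Theorem 5.5 (Upper bound)** *Let Assumptions 4.1–4.3 hold, and run (4.1) with Gaussian probing, $\tau d\le c$ and $\nu\le c$. For all $m\ge1/\tau$, (5.3) holds with $\mathcal B=\sqrt d\,\delta$. In the original units,*

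$$\mathcal W(\mathbb P_m,\omega)\le C\sqrt{C_{LS}K_0}\;e^{-cm\gamma/(\rho C_{LS})}+C\,C_{LS}\sqrt{\rho Td}\;\delta.\tag{5.4}$$

*If instead $u=\nu\xi$ for a regular probe and $\tau,\nu\le1/C_\xi$, then (5.3) holds with $\mathcal B=C_\xi(\nu^2+\tau+\tau s^2/\nu^2)$.*

Let $\mathcal C(\kappa,d)$ be the class of nonnegative dissipative potentials on $\mathbb R^d$ with 1-Lipschitz gradient and log-Sobolev constant at most $\kappa$. Here dissipative means $\langle x,\nabla V(x)\rangle\ge a_0\|x\|^2-b_0$ for some $a_0>0$ and $b_0\ge0$.

**Theorem 5.6 (Lower bound)** *Let $\kappa\ge80$ and $d\ge\kappa\log\kappa$. There is a potential $V\in\mathcal C(\kappa,d)$ with the following property. For all $\tau,\nu>0$, $s\ge0$ and initial laws with a finite second moment, (4.1) with Gaussian probing satisfies*

$$\limsup_{m\to\infty}\mathcal W(\mu_m,\pi)\ge c\min\{\sqrt d,\ \kappa\sqrt d\,\delta\}.$$

*For every rotation-invariant probing density, the same bound holds with $\delta$ replaced by $\delta_*=\tau d(1+s)+s\sqrt\tau$.*

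**Corollary 5.7 (Iteration complexity)** *Let $K\ge1$, $0<\varepsilon\le c$ and*

$$N=\Big(\frac{\kappa^{3/2}d^{3/2}(1+s)}{\varepsilon}+\frac{\kappa^2ds^2}{\varepsilon^2}\Big)\log\frac K{\varepsilon^2}.$$

*(i) Under Assumptions 4.1–4.3 with $K_0\le K$, suitable $\tau,\nu$, depending only on $\kappa,d,s,\varepsilon$, give (4.1) accuracy $\varepsilon$ for all $m\ge CN$.*

*(ii) Let $\kappa\ge80$ and $d\ge\kappa\log\kappa$. Suppose some step size and rotation-invariant probing density give (4.1) accuracy $\varepsilon$ for all $m\ge m_0$, all $V\in\mathcal C(\kappa,d)$ and all $\mu_0$ with $H(\mu_0)\le K$. Then $m_0\ge cN$.*

The compensated recursion goes below this barrier.

**Theorem 5.8** *Under Assumptions 4.1–4.3 and (5.2), recursion (4.2) satisfies (5.3) for all $m\ge1/\tau$, with*

$$\mathcal B=\sqrt d\,\nu^2+\tau d+\sqrt\tau\,\nu d.$$

*Consequently it reaches accuracy $\varepsilon\le1$ using $\widetilde O\big(\kappa^{3/2}(d+ds+\sqrt d\,s^2)/\varepsilon\big)$ function values.*

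## 6. Discussions and Examples

### 6.1. Feasibility of Assumptions

A dissipative loss with Lipschitz gradient satisfies Assumption 4.2 [6, 20], and $C_{LS}$ is the constant that appears in (1.1). It can be exponentially large in $\rho$ and $d$. Assumption 4.3 is weaker than the exponential moment condition of [13]. The standing assumptions of that paper therefore imply ours.

Theorem 5.6 of [13] additionally requires $a_0/T>1+\mathbb E\|u\|\|S\|$, where $a_0$ is the dissipativity constant of $L$. However,

$$a_0\|x\|^2-b_0\le\langle x,\nabla L(x)\rangle\le T\|x\|^2+\|\nabla L(0)\|\|x\|$$

forces $a_0\le T$. Our additional conditions concern only parameters that the user chooses.

### 6.2. Examples of Probing Distribution

Gaussian vectors, and vectors with independent centered Laplace or logistic coordinates, are regular probes. For fixed $s>0$, taking $\nu^2$ of order $\sqrt\tau$ gives each of them a bias of order $\sqrt\gamma$. In the range covered by Corollary 5.7(ii), no rotation-invariant probing density improves on the Gaussian complexity by more than a constant factor.

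With Gaussian probing and compensation, the bias drops to order $\gamma\log(1/\gamma)$. For $s\ge1$, the ratio of the bound in [7] to that in Theorem 5.8 is $\varepsilon\min\{s,\sqrt d\}/\sqrt\kappa$, up to logarithms. For example, with $\kappa,\varepsilon$ fixed and $s=\sqrt d$, our count is $\widetilde O(d^{3/2})$ and theirs is $\widetilde O(d^2)$. The two guarantees use different metrics, and [7] gives the smaller count at low noise or very high accuracy.

## 7. Conclusion

We have obtained time-uniform Wasserstein bounds for ZSGLD on smooth non-convex losses. For $\kappa\ge80$ and $d\ge\kappa\log\kappa$, the resulting complexity is sharp in dimension, condition number, noise, accuracy and initialization. The lower bound concerns recursion (4.1), not all zeroth-order algorithms, and a change in the injected noise already overcomes it. We do not know whether Theorem 5.8 is sharp for (4.2).

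## Appendix A. Proof Sketch

We cut time into blocks of constant length and couple the chain with the diffusion on each block. The squared coupling error is at most $C\mathcal B^2$ plus a small fraction of the entropy dissipated in that block. Inequality (A.2) below then shows that $H(\mu P_{1/2})$ contracts from block to block, up to an additive $C\mathcal B^2$. For the lower bound we use a radial target whose radius is only weakly confined. Smoothing and estimator noise both push the radius outwards, so their effects cannot cancel.

We use the following standard facts. For laws $\mu,\mu'$ with finite second moments and $0<t<t'$,

$$H(\mu P_t)-H(\mu P_{t'})=\int_t^{t'}I(\mu P_v)\,dv,\qquad H(\mu P_t)\le e^{-2t/\kappa}H(\mu),\tag{A.1}$$

$$H(\mu P_t)\le H(\mu')+\frac{\mathcal W^2(\mu,\mu')}{2(1-e^{-t})},\tag{A.2}$$

$$\mathcal W^2(\mu,\pi)\le2\kappa H(\mu).\tag{A.3}$$

Since $\nabla^2V\succeq-I_d$, the curve $\mu P_t$ is the gradient flow of a $(-1)$-convex functional [2, Section 11.2]. It satisfies the energy identity in (A.1) and the evolution variational inequality

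$$\tfrac12\tfrac d{dt}\mathcal W^2(\mu P_t,\mu')-\tfrac12\mathcal W^2(\mu P_t,\mu')\le H(\mu')-H(\mu P_t).$$

Multiplying by $e^{-t}$, integrating, and using that $H(\mu P_t)$ decreases gives (A.2). The decay in (A.1) follows from Assumption 4.2, and (A.3) is the Otto–Villani theorem [16].

## Appendix B. Proof of Main Results

### B.1. Proof of Lemma 5.1

By (A.1) there is $t\in[1/2,1]$ with $I_t:=I(\mu P_t)\le2\mathcal D(\mu)$. Put $g=\|\nabla V\|$, $f=\min\{1,\lambda g^2\}^{q-1}$ and $d'=d+2q$. The field $f\nabla V$ is Lipschitz, and its divergence is at most $d'f$ almost everywhere. Integration by parts under $\mu P_t$, together with $f^2\le f$, gives

$$\mathbb E[fg^2]=\mathbb E\Big\langle f\nabla V,\nabla\log\frac{d\mu P_t}{d\pi}\Big\rangle+\mathbb E\operatorname{div}(f\nabla V)\le\tfrac12\mathbb E[fg^2]+\tfrac12I_t+d'\,\mathbb Ef.$$

Splitting according to whether $g^2\ge4d'$ shows that $d'f\le\frac14fg^2+d'(4\lambda d')^{q-1}$. Since $\lambda fg^2=\psi_q(\sqrt\lambda g)$, we get

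$$\mathbb E\psi_q\big(\sqrt\lambda\,g(Y_t)\big)\le2\lambda I_t+(4\lambda d')^q\qquad\text{for all }\lambda>0.$$

Let $B^*=\sup_{v\le4}\|B_v\|$. Grönwall's inequality, applied forwards and backwards from $t$, gives $\Gamma\le e^4(g(Y_t)+3B^*)$. Hence

$$\psi_q(\sqrt\lambda\,\Gamma)\le\psi_q\big(2e^4\sqrt\lambda\,g(Y_t)\big)+(6e^4\sqrt\lambda\,B^*)^{2q}.$$

Doob's inequality gives $\mathbb E(B^*)^{2q}\le(C(d+q))^q$, and the lemma follows. ■

### B.2. Proof of Lemma 5.2

By mollification and Fatou's lemma, we may assume that $A$ is smooth with bounded derivatives. Let $J$ be the integral in the statement, regarded as a function of the path.

First consider the driftless process $Y_t=Y_0+\sqrt2B_t$, and write $\mathbb E_0$ for its expectation. Let $\widehat B_t=B_{4-t}$. In the filtration generated by $Y_0$ and $\widehat B$,

$$d\widehat B_t=-\frac{\widehat B_t}{4-t}\,dt+dB'_t$$

for a Brownian motion $B'$. Along partitions of an interval with vanishing mesh, the sums

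$$\sum_i\big(A(Y_{t_{i+1}})-A(Y_{t_i})\big)(B_{t_{i+1}}-B_{t_i})$$

converge in probability to the integral of $\sqrt2\operatorname{div}A(Y_t)$ over that interval. The terms containing $A(Y_{t_i})$ form an Itô sum for $B$. Those containing $A(Y_{t_{i+1}})$ form an Itô sum for $\widehat B$. Therefore $\sqrt2J=-N_1-N_2+N_3$, where

$$N_1=\int_0^4w(t)A(Y_t)\,dB_t,\quad N_2=\int_0^4w(4-t)A(Y_{4-t})\,dB'_t,\quad N_3=\int_0^4w(t)A(Y_t)\frac{B_t}t\,dt.$$

This holds first for step functions $w$, and then for Borel $w$ by approximation.

For $i=1,2$, the exponential martingale gives $\mathbb E_0e^{\langle v,N_i\rangle}\le e^{2\|v\|^2}$. Averaging over $v\sim\mathcal N(0,I_d/8)$ yields $\mathbb E_0e^{\|N_i\|^2/16}\le2^{d/2}$. Next,

$$\|N_3\|\le4\int_0^4\frac{\|B_t\|}{\sqrt t}\,\frac{dt}{4\sqrt t},$$

and $dt/(4\sqrt t)$ is a probability measure on $[0,4]$. Jensen's inequality gives $\mathbb E_0e^{\|N_3\|^2/64}\le2^{d/2}$. By convexity, $\mathbb E_0e^{\|J\|^2/288}\le2^{d/2}$.

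By Girsanov's theorem, the Langevin path law has relative entropy $\frac14\int_0^4\mathbb E\|\nabla V(Y_t)\|^2dt\le\mathbb E\Gamma^2$ with respect to the driftless law. The Donsker–Varadhan inequality gives $\mathbb E\|J\|^2\le288(\mathbb E\Gamma^2+d)$. Lemma 5.1 completes the proof. ■

### B.3. Proof of Lemma 5.3

**The mean.** For Gaussian probing, the heat equation gives $b-\nabla V=\operatorname{div}A$ with

$$A(x)=\tfrac12\int_0^{\nu^2}\mathbb E\nabla^2V(x+\sqrt tZ)\,dt.$$

For a centered probe, Taylor's formula gives the same identity with

$$A(x)=\int_0^1(1-t)\,\mathbb E[\nabla^2V(x+tu)uu^\top]\,dt.$$

Both identities hold for mollified $V$ and pass to the limit as distributions. The norms are at most $\nu^2/2$ and $\mathbb E\|u\|^2/2$, respectively.

**A convolution inequality.** We use a truncated form of an inequality in [17]. If $\theta$ is square integrable and independent of $\zeta$, then

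$$\mathcal W^2(\zeta+\theta-\mathbb E\theta,\ \zeta)\le C\,\mathbb E\psi_2(\|\theta\|).\tag{B.1}$$

To prove it, let $\theta_1$ be the centered version of $\theta\mathbf 1_{\|\theta\|\le1}$. The remainder $\theta-\mathbb E\theta-\theta_1$ has second moment at most $\mathbb E\|\theta\|^2\mathbf 1_{\|\theta\|>1}$. Let $\theta_1'$ be an independent copy of $\theta_1$. Using (A.3) for the standard Gaussian, $\mathrm{KL}\le\chi^2$ and $\|\theta_1\|\le2$, we get

$$\mathcal W^2(\zeta+\theta_1,\zeta)\le2\big(\mathbb Ee^{\langle\theta_1,\theta_1'\rangle}-1\big)\le e^4\,\mathbb E\langle\theta_1,\theta_1'\rangle^2\le e^4\,\mathbb E\|\theta\|^4\mathbf 1_{\|\theta\|\le1}.$$

**Part (b).** Let $\mathsf n\sim\mathcal N(0,2s^2)$ be the difference of the two oracle noises. Then

$$\|\widehat h\|\le\big(g\|\xi\|+\nu\|\xi\|^2/2+|\mathsf n|/\nu\big)\|S_\xi\|.$$

Apply (B.1) to $\theta=-\sqrt{\tau/2}\,\widehat h$, using $\psi_2(t)\le t^4$ and $\psi_2(tt')\le(t^2+t^4)\psi_2(t')$.

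**Reduction for Gaussian probing.** Put $\bar a=\sqrt{\tau/2}\,(y'-y)/\nu$. Then

$$\Xi_x=\chi(\bar a)\zeta-\bar aZ+\mathbb E[\bar aZ],$$

where $\chi\equiv1$ for (4.1) and $\chi(a)=\sqrt{1-\min\{a^2,1/2\}}$ for (4.2). In both cases $\chi$ is 1-Lipschitz.

Rotate so that $\nabla V(x)=g\mathbf e_1$, and define

$$f(z)=\frac{V(x+\nu z)-V(x)}\nu-gz_1.$$

We have $|f(z)|\le\nu\|z\|^2/2$ and $\|\nabla f(z)\|\le\nu\|z\|$. The Gaussian Poincaré inequality in $L^4$ gives

$$\|f(Z)-\mathbb Ef\|_{L^4}\le C\|\nabla f(Z)\|_{L^4}\le C\nu\sqrt d.$$

Write $\bar a=a+\sqrt{\tau/2}\,(f(Z)-\mathbb Ef)$, where

$$a=\alpha Z_1+\beta,\qquad\alpha=\sqrt{\tau/2}\,g,\qquad\beta=\sqrt{\tau/2}\,(\mathbb Ef+\mathsf n/\nu).$$

The variable $\beta$ is Gaussian and independent of $(Z,\zeta)$. Its variance is $\tau s^2/\nu^2$, and $|\mathbb E\beta|\le\sqrt\tau\,\nu d/2$. For $\Xi^0=\chi(a)\zeta-aZ+\alpha\mathbf e_1$, Cauchy–Schwarz gives

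$$\mathbb E\|\Xi_x-\Xi^0\|^2\le C\tau\nu^2d^2.\tag{B.2}$$

The last $d-1$ coordinates of $\Xi^0$ equal $\sqrt{\chi(a)^2+a^2}$ times a standard Gaussian vector independent of $(\beta,Z_1,\zeta_1)$. Thus

$$\mathcal W^2(\Xi^0,\zeta)\le d\,\mathbb E\big(\sqrt{\chi(a)^2+a^2}-1\big)^2+\mathcal W^2(\Xi^0_1,\zeta_1).\tag{B.3}$$

The same inequality holds conditionally on $\beta$.

**Part (a).** For $\chi\equiv1$, the first term of (B.3) is at most $d\,\mathbb E\psi_2(|a|)$. By (B.1), the second is at most $C\,\mathbb E\psi_2(|aZ_1|)$. Both expectations are at most $C(\psi_2(\alpha)+\mathbb E\beta^4)$, and $\mathbb E\beta^4\le C\tau^2(\nu^2d^2+s^2/\nu^2)^2$. Combining this with (B.2) proves (a).

**Part (c).** By convexity of $\mathcal W^2$, we may bound the distance conditionally on $\beta$ and then average.

Conditions (5.2) give $|\mathbb E\beta|\le1/4$ and $\operatorname{Var}\beta\le1/(128\ell)$. Hence $\mathbb P(|\beta|>1/2)\le2\tau^4$ and $\mathbb E(1+\beta^2)\mathbf 1_{|\beta|>1/2}\le C\tau^2$. Since $\mathbb E[\|\Xi^0-\zeta\|^2\mid\beta]\le Cd(\alpha^2+\beta^2)$, the event $|\beta|>1/2$ contributes at most

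$$Cd\tau^2(1+\alpha^2)\le C\big(d\tau^2+\psi_2(\alpha)\big).$$

Now fix $|\beta|\le1/2$. Then

$$\big(\sqrt{\chi(a)^2+a^2}-1\big)^2\le(a^2-\tfrac12)_+\le2\alpha^2Z_1^2\,\mathbf 1_{5\alpha|Z_1|>1}.$$

The expectation is at most $\min\{2\alpha^2,\mathbb E(5\alpha Z_1)^{2q}\}$. As $\mathbb EZ_1^{2q}\le(2q)^q$, this is at most $\psi_q(5\sqrt{q\tau}\,g)$.

It remains to show that $\mathcal W^2(\Xi_1^0,\zeta_1)\le C\psi_2(\alpha)$. Put $z=(\zeta_1,Z_1)$, $\chi_0=\sqrt{1-\beta^2}$ and $\Lambda(z)=\chi_0z_1-\beta z_2$. The variable $\Lambda(z)$ is standard Gaussian, and $\|\Xi_1^0-\Lambda(z)\|_{L^2}\le C\alpha$. This settles the case $\alpha\ge1$.

Let $\alpha<1$. The function $\chi$ is globally Lipschitz and smooth on $[-0.7,0.7]$. Therefore $\chi(\beta+t)=\chi_0-\beta t/\chi_0+O(t^2)$ for all real $t$, with a universal constant. With $v(z)=(1-z_2^2,\ z_1z_2)$, it follows that

$$\Xi_1^0=\Lambda\Big(z+\frac\alpha{\chi_0}v(z)\Big)+O\big(\alpha^2(1+\|z\|)^3\big).$$

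The field $v$ satisfies $\operatorname{div}v=\langle z,v\rangle=z_1$. So its flow $\Psi_t$ exists for all times, obeys $\|\Psi_t(z)\|\le\|z\|+|t|$, and preserves $\mathcal N(0,I_2)$. Taylor's formula gives

$$\Psi_{\alpha/\chi_0}(z)=z+\frac\alpha{\chi_0}v(z)+O\big(\alpha^2(1+\|z\|)^3\big).$$

Thus $\Lambda(\Psi_{\alpha/\chi_0}(z))$ is standard Gaussian and lies within $C\alpha^2$ of $\Xi_1^0$ in $L^2$. Together with (B.2) and (B.3), this proves (c). ■

### B.4. Proof of Lemma 5.4

Let $Q$ be the transition kernel. It preserves finiteness of second moments. We first show that, whenever $n\tau\le4$,

$$\mathcal W^2(\mu Q^n,\mu P_{n\tau})\le C\mathcal B^2+\tfrac14\mathcal D(\mu).\tag{B.4}$$

Start with $X_0=Y_0\sim\mu$, and put $\zeta_k=(B_{(k+1)\tau}-B_{k\tau})/\sqrt\tau$. Choose optimal couplings of $\Xi_x$ and $\zeta$ measurably in $x$ [23, Corollary 5.22]. Given $(X_k,\zeta_k)$, draw $\Xi_k$ from the corresponding conditional law with fresh randomness. Then $X$ has kernel $Q$, and the variables $\Xi_k-\zeta_k$ are martingale differences. We have

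$$X_k-Y_{k\tau}=-\tau\sum_{j<k}\big(b(X_j)-b(Y_{j\tau})\big)+R_k+\sqrt{2\tau}\sum_{j<k}(\Xi_j-\zeta_j),$$

where

$$R_k=-\int_0^{k\tau}\operatorname{div}A(Y_t)\,dt+\int_0^{k\tau}\big(b(Y_t)-b(Y_{\tau\lfloor t/\tau\rfloor})\big)\,dt.$$

Suppose first that $b$ is smooth, with Jacobian $Db$. Put $w(t)=\lceil t/\tau\rceil-t/\tau$. By Itô's formula, the second integral equals

$$\tau\int_0^{k\tau}w(t)\Big[\operatorname{div}(Db)(Y_t)\,dt-Db(Y_t)\nabla V(Y_t)\,dt+\sqrt2\,Db(Y_t)\,dB_t\Big].$$

Since $\|Db\|\le1$, Lemma 5.2, Lemma 5.1 and Itô's isometry bound its second moment by $C\tau^2(d+\mathcal D(\mu))$. This bound extends to every 1-Lipschitz $b$ by uniform approximation. Applying Lemma 5.2 also to the first integral gives

$$\mathbb E\|R_k\|^2\le C(\tau+\eta)^2(d+\mathcal D(\mu)).$$

For the martingale term, use

$$\psi_q\big(\sqrt\lambda\,\|\nabla V(X_j)\|\big)\le\psi_q(2\sqrt\lambda\,\Gamma)+4\lambda\|X_j-Y_{j\tau}\|^2$$

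and Lemma 5.1. Since $\sum_iM_i\lambda_i\le1$, the errors $\mathcal E_k=\mathbb E\|X_k-Y_{k\tau}\|^2$ satisfy

$$\mathcal E_k\le C\tau\sum_{j<k}\mathcal E_j+C\mathcal B^2+C\Big((\tau+\eta)^2+\sum_iM_i\lambda_i\Big)\mathcal D(\mu),\qquad k\le n.$$

Grönwall's inequality and the smallness hypothesis prove (B.4).

Now put $\Phi(\mu)=H(\mu P_{1/2})$. By (A.1),

$$\mathcal D(\mu)\ge(1-e^{-1/\kappa})\Phi(\mu)\ge\frac{\Phi(\mu)}{2\kappa}.$$

Let $1\le n\tau\le4$, so that $H(\mu P_{n\tau})\le\Phi(\mu)-\mathcal D(\mu)$. Inequalities (A.2) and (B.4) give

$$\begin{aligned}\Phi(\mu Q^n)&\le H(\mu P_{n\tau})+2\mathcal W^2(\mu Q^n,\mu P_{n\tau})\\&\le\Phi(\mu)-\tfrac12\mathcal D(\mu)+C\mathcal B^2\le\Big(1-\frac1{4\kappa}\Big)\Phi(\mu)+C\mathcal B^2.\end{aligned}\tag{B.5}$$

Similarly, (A.3) and (B.4) give

$$\mathcal W^2(\mu Q^n,\pi)\le5\kappa\Phi(\mu)+C\mathcal B^2.\tag{B.6}$$

If $m\tau\ge1$, split the $m$ steps into blocks with sizes between $\lceil1/\tau\rceil$ and $2\lceil1/\tau\rceil$. Each block has duration in $[1,4]$, so there are at least $m\tau/4$ blocks. By (A.1) and (A.2), $\Phi(\mu_0)\le2K_0$. Applying (B.5) to all blocks but the last, and (B.6) to the last, yields

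$$\mathcal W^2(\mu_m,\pi)\le C\kappa K_0e^{-m\tau/(16\kappa)}+C\kappa^2\mathcal B^2.\qquad■$$

### B.5. Proof of Theorems 5.5 and 5.8

For (4.1) with Gaussian probing, apply Lemmas 5.3(a) and 5.4 with the triple $(Cd,2,\tau)$. The smallness hypothesis follows from $\tau d\le c$ and $\nu\le c$. We get

$$\mathcal B\le C\big(\sqrt d\,\delta+\sqrt\tau\,\nu d\big).$$

Since $\sqrt\tau\,\nu d\le\sqrt d(\nu^2+\tau d)$, this gives $\mathcal B\le C\sqrt d\,\delta$. Dividing (5.3) by $\sqrt{\rho T}$ gives (5.4). For a regular probe, use Lemma 5.3(b) and the triple $(C_\xi,2,\tau)$.

For (4.2), take $q=\lceil2\ell\rceil$ in Lemma 5.3(c), and use the triples $(C,2,\tau)$ and $(Cd,q,25q\tau)$. Conditions (5.2) imply the smallness hypothesis. They also imply $(Cq\tau(d+q))^q\le e^{-q}\le\tau^2$. Therefore

$$\mathcal B^2\le C(d\nu^4+\tau^2d^2+\tau\nu^2d^2).$$

To obtain the query count, set $F=d+ds+\sqrt d\,s^2$. Choose the small $\tau$ with $\tau\ell^2F=c\varepsilon/\sqrt\kappa$, and put $\nu^2=\tau(1+128s^2\ell)$. For small enough $c$, (5.2) holds. Moreover $\mathcal B\le C\tau\ell F$, so the second term of (5.3) is at most $\varepsilon\sqrt\kappa/2$. The first term is equally small after $C(\kappa/\tau)\log(2+K_0/\varepsilon^2)$ steps, each of which uses two queries. ■

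### B.6. Proof of Theorem 5.6

**The potential.** Put $\kappa_0=\kappa/5\ge16$, $n=8d/\kappa_0\in[1,d/2]$ and $R^2=2d$. Define

$$V(x)=\frac{\|x\|^2}{2\kappa_0}+(d-n)U(x),\qquad U(0)=0,\qquad\nabla U(x)=\frac x{\max\{\|x\|^2,R^2\}}.$$

Then $V$ is nonnegative and dissipative. Its gradient has Lipschitz constant at most $1/\kappa_0+d/R^2\le1$. With $\phi(t)=\min\{1,t/R^2\}$,

$$\langle x,\nabla U(x)\rangle=\phi(\|x\|^2),\qquad\Delta U(x)\ge\frac{d-2}{\|x\|^2+R^2}\quad\text{a.e.}$$

Let $Y\sim\pi$. We have $U(x)\ge\frac12+\log(\|x\|/R)$, with equality for $\|x\|\ge R$. Comparing radial densities and applying Chernoff's bound gives

$$p_0:=\mathbb P(\|Y\|<R)\le\mathbb P(\chi_n^2<n/4)\le e^{-n/4}\le\kappa_0^{-2},$$

where $\chi_n^2$ is chi-squared with a real number $n$ of degrees of freedom. Integration by parts gives

$$d=\mathbb E\langle Y,\nabla V(Y)\rangle=\mathbb E\|Y\|^2/\kappa_0+(d-n)\,\mathbb E\phi(\|Y\|^2).\tag{B.7}$$

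Hence $\mathbb E\|Y\|^2\le\kappa_0(n+dp_0)\le9d$.

**The log-Sobolev constant.** The radius $\|Y\|$ has potential $V(r\mathbf e_1)-(d-1)\log r$, which is $C^1$ on $(0,\infty)$. Its second derivative equals $1/\kappa_0+(n-1)/r^2$ for $r>R$, and exceeds $1/\kappa_0$ for $r<R$. By Caffarelli's contraction theorem [5], the radius is the image of $\mathcal N(0,1)$ under an increasing $\sqrt{\kappa_0}$-Lipschitz map $F$. The median $F(0)$ is at most $\sqrt{18d}$, so

$$F(t)^2\le(\kappa_0+18)(d+t^2).$$

Equip $\mathbb R\times\mathbb S^{d-1}$ with the complete metric $dt^2+(d+t^2)d\theta^2$ and the product of the Gaussian and uniform measures. The potential relative to Riemannian volume is $t^2/2+\frac{d-1}2\log(d+t^2)$. By the warped-product formulas, the sum of its Hessian and the Ricci tensor has eigenvalues

$$1-\frac{(d-1)t^2}{(d+t^2)^2}\qquad\text{and}\qquad\frac{d-2+t^2}{d+t^2}-\frac{d-t^2}{(d+t^2)^2}.$$

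Both are at least $1/2$. The Bakry–Émery criterion [3] therefore gives a log-Sobolev inequality with constant 2. The map $(t,\theta)\mapsto F(t)\theta$ is $\sqrt{\kappa_0+18}$-Lipschitz and sends this measure to $\pi$. Thus $\pi$ has constant at most $2(\kappa_0+18)\le\kappa$, and $V\in\mathcal C(\kappa,d)$.

**Balance of second moments.** Let $W=\limsup_m\mathcal W(\mu_m,\pi)$. We may assume $W<\sqrt d$, so that eventually $\mathbb E\|X_m\|^2\le16d$. Along a subsequence, the increments of this bounded sequence are at most $o(1)$. Write $X=X_m$ along that subsequence, and couple it optimally with $Y$. Take $u$ independent of $(X,Y)$. Expanding $\mathbb E\|X_{m+1}\|^2$ gives

$$\mathbb E\langle X,b(X)\rangle\ge d+\tfrac\tau2\,\mathbb E\|\widehat h\|^2-o(1).\tag{B.8}$$

Let $\theta$ be uniform on the unit sphere and $v$ uniform on the unit ball, both independent of $X$. The divergence theorem and Jensen's inequality give, for $r>0$,

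$$\mathbb E\langle\theta,\nabla U(X+r\theta)\rangle=\frac rd\,\mathbb E\Delta U(X+rv)\ge\frac r{2(18d+r^2)}.$$

Put $\vartheta=\min\{1,\|u\|^2/d\}$. Evaluating the last bound at $r=\|u\|$, and also integrating it over $[0,\|u\|]$, yields

$$\mathbb E\big[\langle u,\nabla U(X+u)\rangle\bigm|\|u\|\big]\ge\frac\vartheta{38},\qquad\mathbb E\big[V(X+u)-V(X)\bigm|\|u\|\big]\ge\frac{d\vartheta}{152}.\tag{B.9}$$

The function $\phi$ is concave, subadditive and at most one, and $x\mapsto\phi(\|x\|^2)$ is $2/R$-Lipschitz. Hence

$$\begin{aligned}\mathbb E\phi(\|X+u\|^2)-\mathbb E\phi(\|Y\|^2)&\le\mathbb E\big[\phi(\|X\|^2+\|u\|^2)-\phi(\|Y\|^2)\big]\\&\le\mathbb E\Big[\mathbf 1_{\|Y\|<R}\Big(\vartheta+\frac{2\|X-Y\|}R\Big)\Big]\\&\le p_0\,\mathbb E\vartheta+\frac{2\sqrt{p_0}\,W}R+o(1).\end{aligned}$$

Also $\mathbb E\|X\|^2-\mathbb E\|Y\|^2\le7\sqrt d\,W+o(1)$. Insert these bounds and (B.9) into

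$$\mathbb E\langle X,b(X)\rangle=\frac{\mathbb E\|X\|^2}{\kappa_0}+(d-n)\,\mathbb E\big[\phi(\|X+u\|^2)-\langle u,\nabla U(X+u)\rangle\big],$$

and subtract (B.7). Since $p_0\le\kappa_0^{-2}\le1/256$, comparison with (B.8) gives

$$\frac\tau2\,\mathbb E\|\widehat h\|^2+\frac d{100}\,\mathbb E\vartheta\le\frac{9\sqrt d}{\kappa_0}W+o(1).\tag{B.10}$$

**The size of the estimator.** By rotation invariance, $\|S\|$ depends only on $\|u\|$. Conditional Jensen's inequality and (B.9) give

$$\mathbb E\|\widehat h\|^2\ge c\,\mathbb E\big[(d^2\vartheta^2+s^2)\|S\|^2\big].$$

Moreover, $\widehat h$ is parallel to $u$, and $\mathbb E\langle X,u/\|u\|\rangle^2\le16$. By (B.8) and Cauchy–Schwarz,

$$d-o(1)\le\mathbb E\langle X,\widehat h\rangle\le4(\mathbb E\|\widehat h\|^2)^{1/2}.$$

Substituting both estimates in (B.10) and passing to the limit, we obtain

$$W\ge\frac{c\kappa}{\sqrt d}\Big(\tau d^2+\tau\,\mathbb E\big[(d^2\vartheta^2+s^2)\|S\|^2\big]+d\,\mathbb E\vartheta\Big).\tag{B.11}$$

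If $\mathbb E\vartheta\ge1/4$, this gives $W\ge c\sqrt d$ and we are done. Assume $\mathbb E\vartheta<1/4$.

For Gaussian probing, the event $d/2\le\|Z\|^2\le2d$ has probability at least $1/2$, which forces $\nu\le1$. On this event $\vartheta\ge\nu^2/2$ and $\|S\|^2\ge d/(2\nu^2)$. The bracket in (B.11) is therefore at least $cd\delta$.

For a general rotation-invariant density, let $v(u)=u\min\{1,\sqrt d/\|u\|\}$. Then $\|v\|^2=d\vartheta$ and $\operatorname{div}v\ge d(1-\vartheta)$. The identity $\mathbb E\langle S,v\rangle=\mathbb E\operatorname{div}v$ gives $\mathbb E[\sqrt\vartheta\,\|S\|]\ge\sqrt d/2$. Consequently,

$$\mathbb E[\vartheta\|S\|^2]\ge d/4,\qquad\mathbb E\vartheta\cdot\mathbb E\|S\|^2\ge d/4.$$

The arithmetic–geometric mean inequality now gives

$$\tau\,\mathbb E\big[(d^2\vartheta^2+s^2)\|S\|^2\big]\ge\tfrac12\tau sd^2,\qquad\tau s^2\,\mathbb E\|S\|^2+d\,\mathbb E\vartheta\ge s\sqrt\tau\,d.$$

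So the bracket in (B.11) is at least $cd\delta_*$. ■

### B.7. Proof of Corollary 5.7

For (i), put $\delta_0=c\varepsilon/\sqrt{\kappa d}$ and choose

$$\tau=\min\Big\{\frac{\delta_0}{d(1+s)},\ \frac{\delta_0^2}{s^2}\Big\},\qquad\nu^2=\frac{\delta_0}{1+\tau d^2},$$

omitting the second entry of the minimum when $s=0$. Then

$$\delta=\delta_0+\tau d+\frac{\tau s^2+\tau^2s^2d^2}{\delta_0}\le4\delta_0.$$

Theorem 5.5 gives accuracy $\varepsilon$ for all $m\ge C(\kappa/\tau)\log(K/\varepsilon^2)$. This threshold is at most $CN$.

For (ii), we have $\varepsilon\sqrt\kappa\le\varepsilon\sqrt d$ with $\varepsilon$ small. Theorem 5.6 therefore forces $\delta_*\le C\varepsilon/\sqrt{\kappa d}$. It follows that $\tau\le1$ and

$$\frac1\tau\ge c\Big(\frac{\sqrt\kappa\,d^{3/2}(1+s)}\varepsilon+\frac{\kappa ds^2}{\varepsilon^2}\Big).$$

Now take $V(x)=\|x\|^2/(2\kappa)$ and $\mu_0=\mathcal N(\sqrt{2\kappa K}\,\mathbf e_1,\kappa I_d)$, so that $H(\mu_0)=K$. Here $b(x)=x/\kappa$, and hence

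$$\mathcal W(\mu_m,\pi)\ge\|\mathbb EX_m\|=(1-\tau/\kappa)^m\sqrt{2\kappa K}.$$

Accuracy $\varepsilon$ at step $m_0$ requires $m_0\ge\frac\kappa{4\tau}\log\frac{2K}{\varepsilon^2}\ge cN$. ■
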